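# A Short Proof of the Recoverability Criterion for Missingness Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Mohan–Pearl–Tian criterion for recovering a joint distribution from incomplete data. The criterion concerns missingness graphs in which no missingness mechanism has a latent variable or another mechanism as a parent. It states that recovery is possible exactly when no variable is a parent of its own mechanism. We prove both directions by looking at how a single record is generated. For sufficiency, each mechanism receives its own random number, and the recovery formula follows by cancellation. For necessity, two values of a variable are exchanged whenever that variable is hidden. The proof uses no lemmas, no $d$-separation and no tables of probabilities.

## 1 Introduction

When entries are missing from a dataset, the distribution of the underlying variables may be impossible to learn, however many records are collected. Whether it can be learned depends on why the entries are missing. Mohan, Pearl and Tian [7] encoded these reasons in a directed acyclic graph. Their main result, Theorem 2 of [7], gives a necessary and sufficient condition for recovering the joint distribution in a natural class of such graphs, together with a formula for the distribution. This note proves that theorem in full by a simpler argument.

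### 1.1 Existing Proofs of the Criterion

Sufficiency is proved in [7] by factorizing the probability of a complete case and then rewriting each factor with a conditional independence read from the graph. Guo and Nabi [2, Section 3.1] obtain the same independence from the local Markov property. The resulting formula is an instance of inverse probability weighting [3].

Necessity takes most of the work, and the proofs we know have two stages: a counterexample on two nodes, and an extension to the given graph. In [7] these are Lemmas 3 and 4. Saki and Faghihi [12, Lemma 4 and Eq. (3)] give two numerical distributions for one bit and its mechanism, and lift them to arbitrary finite alphabets and further variables. Karvanen [4, Theorem 9] develops general operations for extending such counterexamples.

Larger classes of graphs have also been studied. Mohan and Pearl [6] allow mechanisms to have latent parents. Nabi, Bhattacharya and Shpitser [9] use an odds ratio parameterization to characterize a different property, the recoverability of the variables jointly with their mechanisms.

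The two devices used below are familiar from other settings. Representing a conditional distribution by independent noise is standard for causal models [1, 11]. The freedom to alter hidden values underlies Manski's bounds [5], the equal-fit theorem of Molenberghs et al. [8] and pattern-mixture sensitivity analysis [10]. We also keep from [7] the idea of making all irrelevant variables independent. Our contribution is to arrange these devices into a proof that works directly in the given graph.

Section 2 fixes the model. Section 3 illustrates the two devices, proves the theorem and compares the proof with earlier ones. Section 4 concludes.

## 2 Graphical Representation of Missing Data

We use the setting of [7]. The variables of interest form a finite set $V = V_o \cup V_m$. Those in $V_o$ are always recorded, while those in $V_m = \{V_1, \dots, V_n\}$ may be hidden. Each is discrete and has at least two possible values. There may also be a set $U$ of latent variables.

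Each $V_i \in V_m$ has a binary *mechanism* $R_i$, also written $R_{V_i}$, and a *proxy*

$$
V_i^* = \begin{cases} V_i & \text{if } R_i = 0,\\ m & \text{if } R_i = 1, \end{cases} \tag{1}
$$

where $m$ marks a missing entry. Write $R = (R_1,\dots,R_n)$. A *record* is a value of $(V_o, V^*, R)$, and a dataset consists of independent, identically distributed records.

An *$m$-graph* $G$ is a directed acyclic graph on $V \cup U \cup R$ with no edge from $R$ into $V \cup U$. We leave the proxies out of the graph, since they have no children and are determined by (1). A distribution $P$ is *compatible* with $G$ if

$$
P(v,u,r) = \prod_{W \in V \cup U \cup R} P(w \mid pa_W). \tag{2}
$$

In other words, $P$ is sampled by visiting the nodes, parents first, and drawing each node from its factor with fresh randomness. As in [7], a factor is allowed to ignore some of the parents.

We write $Pa_i$ for the parents of $R_i$, and $R_{Pa_i}$ for the mechanisms of the variables in $Pa_i \cap V_m$.

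## 3 Recoverability

**Definition 1** (Recoverability [7]). *Call $P$ a model for $G$ if it is compatible with $G$ and $P(R=0, v) > 0$ for every value $v$ of $V$. The joint distribution $P(V)$ is recoverable in $G$ if a single estimator, computed from the records, is consistent for $P(V)$ in every model for $G$.*

The next two examples show the ideas. The proof does not depend on them.

**Example 1** (cf. [7, Example 5]). *Let $Y$ be the only parent of $R_X$, and $X$ the only parent of $R_Y$. Among units with $Y=y$, a coin decides whether $X$ is shown. That coin plays no part in deciding whether $Y$ is shown. We can therefore measure its bias on the records that display $Y=y$, and likewise for the coin of $R_Y$. Dividing the frequency of the complete record $(x,y)$ by the two probabilities of being shown gives $P(x,y)$.*

**Example 2.** *Let $X$ be a bit with $P(X=1)=1/3$, hidden according to an independent fair coin. Now flip every hidden bit. No record changes, but $P(X=1)$ becomes $1/2$. A graph with the edge $X \to R_X$ permits both situations.*

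### 3.1 Condition for Recovering the Joint Distribution

**Theorem 1** (Mohan, Pearl and Tian [7, Theorem 2]). *Let $G$ be an $m$-graph in which no mechanism has a parent in $R \cup U$. Then $P(V)$ is recoverable if and only if $G$ has no edge of the form $X \to R_X$. In that case*

$$
P(v) = \frac{P(R=0,\, v)}{\prod_i P(R_i = 0 \mid pa_i,\, R_{Pa_i} = 0)}, \tag{3}
$$

*where $pa_i$ is the value that $v$ assigns to $Pa_i$.*

*Proof.* (sufficiency) All parents of the mechanisms lie in $V$. We may therefore sample any model by drawing $(V,U)$ first, then drawing fresh independent uniform numbers $T_1,\dots,T_n \in [0,1]$, and setting $R_i = 0$ exactly when $T_i \le P(R_i=0 \mid Pa_i)$. Fix $v$ and put $\pi_i = P(R_i = 0 \mid pa_i)$. Then

$$
0 < P(R=0,\, v) = P(V=v,\ T_1 \le \pi_1, \dots, T_n \le \pi_n) = P(v)\prod_i \pi_i. \tag{4}
$$

The event $E_i = \{Pa_i = pa_i,\ R_{Pa_i}=0\}$ contains the event in (4), so it has positive probability. Since $V_i \notin Pa_i$, it is determined by $V$ and the $T_j$ with $j \ne i$, so it is independent of $T_i$. Hence

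$$
P(R_i = 0 \mid E_i) = P(T_i \le \pi_i \mid E_i) = \pi_i. \tag{5}
$$

Equations (4) and (5) give (3). Whenever an event in (3) specifies a variable of $V_m$, it also requires that variable's mechanism to be $0$, so the event can be read from the record. By the law of large numbers, substituting relative frequencies in (3) gives a consistent estimator.

(necessity) Suppose $G$ has an edge $X \to R_X$. Let $P$ make all variables in $V\cup U\cup R$ mutually independent, with fair coins as mechanisms, with $P(v)>0$ for all $v$, and with $P(X=a) \ne P(X=b)$ for two values $a,b$. Obtain $P'$ by sampling from $P$ and then *exchanging the values $a$ and $b$ of $X$ whenever $R_X=1$*.

The exchange involves only the pair $(X,R_X)$, so

$$
P'(v,u,r) = P'(x)\,P'(r_X \mid x) \prod_{W \ne X, R_X} P(w). \tag{6}
$$

Thus $P'$, like $P$, is compatible with $G$. The exchange alters no record. Hence $P'(R=0,v)=P(R=0,v)>0$, and every estimator has the same distribution under the two models. But

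$$
P'(X=a) = \tfrac12 P(X=a) + \tfrac12 P(X=b) \ne P(X=a), \tag{7}
$$

so no estimator is consistent in both. $\square$

The necessity argument uses nothing about $G$ except the edge $X \to R_X$, and it shows that even the marginal $P(X)$ is not recoverable. Moreover, the exchange only permutes the values of $(V,R)$, so both models give positive probability to every $(v,r)$. The proof therefore also applies under the stricter positivity conventions of [4, 12].

### 3.2 Comparison with Earlier Proofs

The table lists each step of the original proof and what replaces it. Lemma and equation numbers in the middle column are those of [7].

| Step | Proof in [7] | Present proof |
|---|---|---|
| Evaluate the numerator | Sum the factorization over $U$ | Multiply probabilities of independent events |
| Evaluate the denominator | Read a conditional independence from the graph | Note that $E_i$ does not involve $T_i$ |
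| Construct two models | A table of eight probabilities, for binary $X$ (Lemma 3) | One exchange, for any $X$ |
| Match the observed distributions | Compute them for every missingness pattern (Eqs. 13–14) | No computation, as the records are identical |
| Handle the remaining edges of $G$ | Apply Lemma 4 once per edge (Eqs. 15–21) | The models are built in $G$ itself |

For sufficiency, the arguments in [7] and [2] are already brief, and ours has about the same length. It is more elementary in that ordinary independence replaces the graphical Markov properties.

The main saving is in necessity. The proofs in [7] and [12] specify two distributions and then verify that their observable parts agree. Here the second model is obtained from the first by an operation that no record can reveal, so the agreement holds by construction, whatever the other variables and their alphabets. This is why no separate extension stage, as in [4, 7, 12], is needed. The two distributions tabulated in [7] are in fact related by such an exchange, although the proof there does not use this.

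## 4 Conclusions

We have proved the recoverability criterion of [7], including its formula, directly from the definitions. If no variable is a parent of its own mechanism, the random number that hides a variable is independent of the event that the parents of its mechanism are displayed. Each rate of missingness can then be measured and divided out. If some variable is a parent of its own mechanism, its hidden values can be exchanged without violating the graph or changing the data, and its distribution cannot be recovered.
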